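# Class-Wise Cross-Validation Certifies Multi-Source Partial Domain Adaptation without Target Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the target loss of an arbitrary multi-source partial domain adaptation algorithm can be certified without target labels, provided that the classes are independent draws from an unknown population. The shift between domains is unrestricted, and our bounds contain neither a noncomputable term nor a measure of model capacity. The certificate splits the source classes at random into folds, aligns each fold with the target separately, and checks that every target sample is claimed by exactly the fold containing its predicted class. Two folds suffice to bound both negative transfer and the population target loss. With many folds and many target classes, minimizing the resulting score selects an algorithm whose loss is asymptotically at most $e/(e-1)$ times the open-set error of the best candidate. We prove that no label-free procedure attains a smaller factor.

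## 1 Introduction

In multi-source partial domain adaptation (MSPDA), a classifier is trained on several labeled source domains with different label spaces. It is then used on an unlabeled target domain, whose classes form an unknown subset of the source classes. Naram et al. (2026) bound the target loss in this setting by weighted source losses, partial Wasserstein distances, a total variation term, and a term $L_f$. Their algorithm, MS-WARMPOT, minimizes the first two. Its weights are meant to prevent negative transfer by suppressing outlier classes, *i.e.*, source classes absent from the target.

The bound does not reveal whether this has succeeded, because $L_f$ depends on the target labels. A feature extractor that maps each target class onto a wrong source class can make every computable term small. The user can therefore neither verify a trained model nor reliably choose its hyperparameters. Some assumption is needed to overcome this problem (Ben-David et al., 2010b), and the usual choice is to restrict the shift between domains.

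We leave the shift arbitrary and assume only that the classes are sampled independently. Our starting point is the total variation term of Naram et al. (2026), which measures whether separate partial transport plans together cover the target once. Suppose that the source classes are divided at random between two learners that cannot communicate, and that each learner claims the target samples it recognizes. The true class of a sample is certain to be held by exactly one learner. A class that merely resembles the sample is present by chance, and independent learners cannot arrange for chance to favor exactly one of them. This reasoning does not depend on how the learners work, so it applies to models of any size.

Our contributions are the following.

- We give a computable bound on the total weight that any algorithm, including MS-WARMPOT, places on outlier classes (Theorem 3.2).
- We derive a PAC-Bayes bound on the population target loss in which only the choice among algorithms is penalized. For a single algorithm, the KL term is zero (Theorem 3.3).
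- We propose class-wise cross-validation and prove an oracle inequality with factor $e/(e-1)$ (Theorem 4.1). As a consequence, any algorithm that uses a few target labels can be replaced by one that uses none (Corollary 4.2).
- We show that this factor is optimal among all label-free procedures, and that no finite factor is possible if candidates are judged by closed-set loss alone (Theorem 5.1).

## 2 Literature Review

Bounds based on the $\mathcal H$-divergence (Ben-David et al., 2010a), optimal transport (Courty et al., 2017; Redko et al., 2017), and partial optimal transport (Naram et al., 2025; 2026) contain a joint-error term that requires target labels. Learning aligned features can increase this term (Zhao et al., 2019). Validation methods with guarantees typically constrain the shift. Importance-weighted validation assumes covariate shift (Sugiyama et al., 2007; You et al., 2019), while Rosenfeld & Garg (2023) assume that a trained critic attains a larger disagreement discrepancy than the true labeling. Other criteria, such as neighborhood density (Saito et al., 2021), are heuristic.

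Randomly sampled classes have been used to study supervised accuracy and few-shot transfer (Zheng et al., 2018; Galanti et al., 2022). The closest label-free result we know of is due to Goldwasser et al. (2023, Theorem 3.4). They show that deleting a common random set of texts from two languages makes unsupervised translation possible, so the idea that shared randomness in the supports can replace supervision is theirs. That theorem concerns a finite family of one-to-one translators containing the true one, and its error bound is proportional to the description length of the translator. Our bounds require neither realizability nor a short description. In record linkage, Dasylva & Goussanou (2020) estimate error rates without labels by fitting a model to the number of links per record. We use a related count, but fit no model.

Holding out classes is an established way of calibrating open-set classifiers (Jain et al., 2014). Agreement between conditionally independent predictors underlies the co-training bounds of Dasgupta et al. (2001), and the limits on agreement without communication go back to Gács & Körner (1973). Co-training assumes two independent views of every sample. Here, the independence is created by splitting the label space.

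## 3 Theoretical Results

Section 3.1 describes the model and the class split. We bound negative transfer in Section 3.2, and use the same argument in Section 3.3 to bound the population target loss.

### 3.1 Problem Setup and Proposed Approach

Let $\mathcal X$ be a Borel subset of a Euclidean space and let $\mathcal Y=\{1,\dots,D\}$, with $D\ge2$. Class $y$ is described by a pair $C_y=(S_y,\nu_y)$. The *source record* $S_y=(S_y^{(1)},\dots,S_y^{(K)})$ lists the samples of the class in each of the $K$ sources. Some of these lists may be empty, so the source label spaces may differ. The finite measure $\nu_y$ on $\mathcal X$ gives the weight and the distribution of the class in the target domain, and $\nu_y=0$ for an outlier class.

**Our only distributional assumption is that $C_1,\dots,C_D$ are drawn independently from a common distribution $\mu$.** This distribution is unknown and may depend on $D$. No relation between $S_y$ and $\nu_y$ is required. We condition throughout on the event that $Z=\sum_y\nu_y(\mathcal X)$ is positive.

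The target distribution and the population target loss of a classifier $w:\mathcal X\to\mathcal Y$ are
$$Q=\frac1Z\sum_y\nu_y\otimes\delta_y,\qquad L_Q(w)=Q(w(X)\ne Y).$$
We write $\tilde{\mathcal Y}=\{y:\nu_y\neq0\}$, $\pi_y=Q(Y=y)$, and $\pi_{\max}=\max_y\pi_y$. Given the classes, let $(\tilde x_j,\tilde y_j)$, $j=1,\dots,n$, be independent samples from $Q$, of which only $\boldsymbol t=(\tilde x_1,\dots,\tilde x_n)$ is observed. The set
$$O=\mathcal Y\setminus\{\tilde y_1,\dots,\tilde y_n\}$$
of *unseen* classes contains all outlier classes. Probabilities are taken over the classes, the samples, and all algorithmic randomness.

We first train a model on all the sources, in any manner, and then test it as follows.

**Definition 3.1.** An *$F$-fold class split* consists of independent uniform variables $\sigma_1,\dots,\sigma_D\in\{1,\dots,F\}$, drawn independently of the classes, the samples, and the trained model. A *claim rule* is any measurable, possibly randomized, map $A$ that takes an unordered collection of source records together with $\boldsymbol t$ and returns a vector in $[0,1]^n$. The claims of fold $f$ are
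$$a^{(f)}=A\big(\{S_y:\sigma_y=f\},\boldsymbol t\big),$$
computed with independent random seeds for different folds.

For example, $A$ may train a deep network on the fold and on $\boldsymbol t$, solve a partial transport problem, and report the fraction of each $\tilde x_j$ that is transported. The rule may even know $\mu$. It is not given the other folds, the indices $y$, or the model trained on all classes.

### 3.2 Bounds on Negative Transfer

Suppose that training produces a nonnegative $n\times D$ matrix $\Pi$ with row sums at most $1/n$, where $\Pi_{jy}$ is the mass of $\tilde x_j$ assigned to class $y$. The weight of class $y$ is $p_y=\sum_j\Pi_{jy}$. For MS-WARMPOT, we obtain $\Pi$ by averaging the $K$ optimal couplings and summing over the source samples of each class. For a two-fold split, define the computable quantities
$$\Delta=\sum_{j,y}\Pi_{jy}\big|a_j^{(1)}-\mathbb 1\{\sigma_y=1\}\big|,\qquad T=\frac1n\sum_{j}\big|1-a_j^{(1)}-a_j^{(2)}\big|.\tag{1}$$

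The bound below has three components: (i) the term $\Delta$, which is small if the first fold claims the samples that $\Pi$ assigns to its classes, (ii) the term $T$, which is small if the two folds together cover the target once, and (iii) a confidence term. Let
$$\psi(u)=\log\frac{2}{1+e^{-u}}.$$

**Theorem 3.2.** *For every training algorithm, every claim rule, and all $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{y\in O}\psi(\lambda p_y)\le\lambda(\Delta+T)+\log\frac{D+1}{\delta^2}.\tag{2}$$
*In particular, for every fixed $\kappa>0$, with probability at least $1-\delta$, if $\max_yp_y\le\kappa$ then*
$$\sum_{y\notin\tilde{\mathcal Y}}p_y\le4(\Delta+T)+2\kappa\log\frac{D+1}{\delta^2}.\tag{3}$$

The proof is given in Appendix A. Here $\boldsymbol t$ can be the entire target sample, and both $\Pi$ and the claims may be fitted to it without restriction. The source marginal constraint of partial optimal transport supplies a bound on $\max_y p_y$. With $D=1000$, $\kappa=1/500$, and $\delta=0.05$, the last term in (3) is about $0.052$, whatever the size of the network.

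If the two folds are viewed as two sources, each transporting mass $1/2$, then $T$ is twice the total variation term of Naram et al. (2026, Theorem 3.2). In their bound, this term is the cost of a change of measure. Once the two alignments are learned independently, it also provides evidence that they are correct.

### 3.3 PAC-Bayes Generalization Bounds

Theorem 3.2 does not control confusion between classes that occur in $\boldsymbol t$. However, if $n$ is small compared with $1/\pi_{\max}$, then any given class is likely to be unseen, and most errors are assignments to $O$. From now on, $\boldsymbol t$ is therefore a validation sample.

A *candidate* $h$ consists of a claim rule and an algorithm that produces a classifier $w_h$. This algorithm may use all source data and any number of further target samples. We require only that $w_h$ be independent of the validation sample given the classes. Let $\Delta_h$ and $T_h$ be given by (1) with $\Pi_{jy}=\mathbb 1\{w_h(\tilde x_j)=y\}/n$, and let
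$$\kappa_h=\max\Big\{\pi_{\max},\ \max_yQ(w_h(X)=y)\Big\}.$$

**Theorem 3.3.** *Let $Q_H$ be a fixed prior on a family of candidates, and let $n\le D$, $\tau>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $P_H$ satisfies*
$$\mathbb E_{P_H}\big[e^{-2n\kappa_H}L_Q(w_H)\big]\le\frac{2}{1-e^{-\tau}}\Big(\tau\,\mathbb E_{P_H}[\Delta_H+T_H]+B\Big),\tag{4}$$
*where*
$$B=\frac1n\left(4D_{\rm KL}(P_H\,\|\,Q_H)+2\log\frac{e(D+1)}{\delta^2}\right).$$

The proof is given in Appendix B. If no true or predicted class has target probability above $1/s$, then choosing $n$ proportional to $s$ gives, for a single candidate and a universal constant $c$,
$$L_Q(w)\le c\left(\Delta+T+\frac{\log(D/\delta)}{s}\right).$$
The predicted class probabilities can be estimated from unlabeled data. Hence, the only information about the target labels needed to evaluate the bound is an upper bound on $\pi_{\max}$.

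An exponential factor as in (4) is unavoidable. Let every class be a single uniform point on a circle, identical in all domains and of equal target weight. Let $w$ predict the next class clockwise, so that $L_Q(w)=1$ and $\kappa_h=1/D$. Let a fold claim $\tilde x_j$ if it contains the next point of $\boldsymbol t$ clockwise. Then $T=0$, and sample $j$ contributes to $\Delta$ only if its predicted class is unseen. Thus $\mathbb E\Delta\le(1-1/D)^{n-1}$.

## 4 Algorithm: Class-Wise Cross-Validation

Using more folds leads to the optimal constant. Consider $M$ candidates with binary claims, for instance $M$ hyperparameter settings of MS-WARMPOT with rounded transported masses. *Class-wise cross-validation* proceeds as follows.

1. Train each classifier $w_h$ on all classes.
2. Draw an $F$-fold class split, and run each claim rule on each fold.
3. Call sample $j$ *confirmed* for $h$ if it is claimed by the fold containing $w_h(\tilde x_j)$ and by no other fold.
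4. Return a candidate $\hat h$ that minimizes
$$\mathrm{CV}(h)=1-\frac1n\big|\{w_h(\tilde x_j):j\text{ is confirmed for }h\}\big|.$$

Counting distinct classes in the last step penalizes classifiers that collapse the target onto a few classes.

Our benchmark is the *open-set validation error* $L^+(h)$. This is the fraction of validation samples that are misclassified by $w_h$, rejected by the fold containing their true class, or claimed by another fold. Evaluating it requires target labels.

**Theorem 4.1.** *Let $\eta,\delta\in(0,1)$, and suppose that*
$$F\ge\frac3{\eta^3},\qquad n\ge\frac{4F}{\eta^4}\log\frac{4M(D+1)}{\delta}.\tag{5}$$
*With probability at least $1-\delta$, all $M$ candidates satisfy*
$$L_Q(w_h)\le\frac e{e-1}\,\mathrm{CV}(h)+n\pi_{\max}+6\eta,\tag{6}$$
*and the selected candidate satisfies*
$$L_Q(w_{\hat h})\le\frac e{e-1}\,\min_hL^+(h)+2n\pi_{\max}+8\eta.\tag{7}$$

The proof is given in Appendix C. The parameters can be chosen so that the additive terms vanish whenever $\pi_{\max}\log(MD/\delta)\to0$.

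Since $M$ enters only through its logarithm, we can also search over missing labels, as in the reductions of Hopkins et al. (2022). An *$r$-shot algorithm* is a candidate whose classifier and claim rule additionally receive $r$ further target inputs, each paired with the source record of its true class.

**Corollary 4.2.** *For every $r$-shot algorithm $h^\star$, there is a procedure that uses no target labels and has the following guarantee. If (5) holds with $M=D^r$, then, with probability at least $1-\delta$, its output $\hat w$ satisfies*
$$L_Q(\hat w)\le\frac e{e-1}L^+(h^\star)+2n\pi_{\max}+9\eta.$$

The proof is also given in Appendix C. At fixed accuracy and confidence, on the order of $r\log D$ balanced unlabeled target classes thus replace $r$ target labels. This is a statistical statement: the procedure takes time exponential in $r$.

## 5 Lower Bounds

A *label-free procedure* is any randomized map from the source records and the exact target input distribution $Q_X$ to a classifier. It need not use folds or return one of the candidates.

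**Theorem 5.1.** *Let $\eta\in(0,1)$ and $0<\varepsilon\le1-1/e$. For each of the two statements below, there is a finite family of candidates with the following property. For all sufficiently large integers $s$ and every label-free procedure $\hat w$, there are a distribution $\mu$ and a candidate $h$ such that, with $D=s^5$, we have $\mathbb P(\pi_{\max}\le2/s)\ge1-\eta$ and the statement holds.*

*(a) For all $F$ and $n$, $\ \mathbb E L^+(h)\le\varepsilon+\eta$, whereas $\mathbb EL_Q(\hat w)\ge\frac e{e-1}\varepsilon-\eta$.*

*(b) $\mathbb EL_Q(w_h)\le\eta$, whereas $\mathbb EL_Q(\hat w)\ge1-\eta$.*

The proof is given in Appendix D. These instances lie in the regime where the additive terms of Theorem 4.1 vanish. The two theorems therefore determine the worst-case price of having no target labels in that regime. If the best candidate has open-set error $\varepsilon$, the smallest target loss that can be guaranteed is
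$$\min\Big\{1,\ \frac{e}{e-1}\,\varepsilon\Big\},$$
and class-wise cross-validation attains it. In particular, nontrivial accuracy can be guaranteed exactly when some candidate has open-set accuracy above $1/e$. Part (b) shows that the benchmark cannot be replaced by the closed-set loss. The ability to leave samples unmatched, which partial transport provides, is what makes validation possible.

These results have two limitations. The guarantees require many target classes, and the requirements in (5) are far more demanding than those of the two-fold bounds. Moreover, a curated label set need not behave like an independent sample. We have not evaluated the method experimentally.

## References

P. Alquier. User-friendly introduction to PAC-Bayes bounds. *Found. Trends Mach. Learn.*, 17(2), 2024.

A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95, 1984.

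S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Mach. Learn.*, 79, 2010a.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. In *AISTATS*, 2010b.

N. Courty, R. Flamary, A. Habrard, and A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. In *NeurIPS*, 2017.

S. Dasgupta, M. Littman, and D. McAllester. PAC generalization bounds for co-training. In *NeurIPS*, 2001.

A. Dasylva and A. Goussanou. Estimating linkage errors under regularity conditions. In *Proc. Joint Statistical Meetings*, 2020.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4), 1992.

P. Gács and J. Körner. Common information is far less than mutual information. *Probl. Control Inf. Theory*, 2, 1973.

T. Galanti, A. György, and M. Hutter. On the role of neural collapse in transfer learning. In *ICLR*, 2022.

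S. Goldwasser, D. F. Gruber, A. T. Kalai, and O. Paradise. A theory of unsupervised translation motivated by understanding animal communication. In *NeurIPS*, 2023. arXiv:2211.11081.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

L. P. Jain, W. J. Scheirer, and T. E. Boult. Multi-class open set recognition using probability of inclusion. In *ECCV*, 2014.

L. F. James, A. Lijoi, and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.*, 36, 2009.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

J. Naram, F. Hellström, Z. Wang, R. Jörnsten, and G. Durisi. Theoretical performance guarantees for partial domain adaptation via partial optimal transport. In *ICML*, 2025.

J. Naram, R. Jörnsten, G. Durisi, and Z. Wang. Weighted partial optimal transport for multi-source partial domain adaptation. 2026.

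I. Redko, A. Habrard, and M. Sebban. Theoretical analysis of domain adaptation with optimal transport. In *ECML PKDD*, 2017.

E. Rosenfeld and S. Garg. (Almost) provable error bounds under distribution shift via disagreement discrepancy. In *NeurIPS*, 2023.

K. Saito, D. Kim, P. Teterwak, S. Sclaroff, T. Darrell, and K. Saenko. Tune it the right way: Unsupervised validation of domain adaptation via soft neighborhood density. In *ICCV*, 2021.

M. Sugiyama, M. Krauledat, and K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. *J. Mach. Learn. Res.*, 8, 2007.

K. You, X. Wang, M. Long, and M. I. Jordan. Towards accurate model selection in deep unsupervised domain adaptation. In *ICML*, 2019.

H. Zhao, R. Tachet des Combes, K. Zhang, and G. Gordon. On learning invariant representations for domain adaptation. In *ICML*, 2019.

C. Zheng, R. Achanta, and Y. Benjamini. Extrapolating expected accuracies for large multi-class problems. *J. Mach. Learn. Res.*, 19, 2018.

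## A Proof of Theorem 3.2

We first show that the folds are independent once the information they share is fixed. To remove the dependence caused by the normalization $Z$, we use a standard auxiliary variable (James et al., 2009). Let $\xi=\Gamma/Z$, where $\Gamma$ is an independent $\mathrm{Gamma}(n,1)$ variable. Let $\mathcal F$ be generated by $\xi$, the labeled sample $(\tilde x_j,\tilde y_j)_{j\le n}$, and $(C_y,\sigma_y)_{y\notin O}$. Finally, let $\boldsymbol N=(N_1,\dots,N_F)$, where $N_f=|\{y\in O:\sigma_y=f\}|$.

**Lemma A.1.** *(i) Given $\mathcal F$ and the trained model, the variables $(\sigma_y)_{y\in O}$ are independent and uniform. (ii) Given $\mathcal F$ and $\boldsymbol N$, the vectors $a^{(1)},\dots,a^{(F)}$ are independent.*

*Proof.* Part (i) holds because the split is independent of the classes, the sample, $\xi$, and the trained model, while $O$ is determined by the sample.

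For (ii), the density of $\xi$ given the classes is $Z^n\xi^{n-1}e^{-\xi Z}/(n-1)!$. The factor $Z^n$ cancels the normalization of $Q^{\otimes n}$. Hence, the joint law of the classes, the labeled sample, and $\xi$ is proportional to
$$\prod_{y=1}^De^{-\xi\nu_y(\mathcal X)}\mu(\mathrm dC_y)\ \prod_{j=1}^n\nu_{\tilde y_j}(\mathrm d\tilde x_j)\ \xi^{n-1}\mathrm d\xi .$$
This measure already vanishes on $\{Z=0\}$. Each $C_y$ with $y\in O$ appears only in its own factor. Given $\mathcal F$ and the split, these classes are therefore independent, with a common law that depends only on $\xi$. The $F$ unordered collections that they form are then independent, and their laws depend on the split only through $\boldsymbol N$. Each $a^{(f)}$ is a function of one collection, one seed, and $\mathcal F$-measurable quantities. ∎

**Lemma A.2.** *For $F=2$ and every $\lambda>0$,*
$$\mathbb E\exp\Big(\frac12\sum_{y\in O}\psi(\lambda p_y)-\frac\lambda2(\Delta+T)\Big)\le\sqrt{D+1}.\tag{8}$$

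*Proof.* All expectations in this proof are conditional on $\mathcal F$. Write $a=a^{(1)}$ and
$$X=\sum_{y\in O}\psi(\lambda p_y)-\lambda\Delta,\qquad T(a,b)=\frac1n\sum_j|1-a_j-b_j|.$$

We first replace the claims of the second fold by a fixed vector $b\in[0,1]^n$. Since the row sums of $\Pi$ are at most $1/n$, the triangle inequality gives
$$\Delta+T(a,b)\ge\sum_{y\in O}G_y,\qquad G_y=\sum_j\Pi_{jy}\big|1-b_j-\mathbb 1\{\sigma_y=1\}\big|.$$
The right-hand side does not involve $a$. By Lemma A.1(i), given $\Pi$, the $G_y$ are independent. Each takes two equally likely values $g$ and $p_y-g$, for some $g\in[0,p_y]$. By convexity in $g$,
$$\mathbb E[e^{-\lambda G_y}\mid\Pi]\le\frac{1+e^{-\lambda p_y}}2=e^{-\psi(\lambda p_y)}.$$
It follows that
$$\mathbb E\,e^{X-\lambda T(a,b)}\le1\quad\text{for every fixed }b.\tag{9}$$

Let $R_k$ be the conditional law of $a^{(2)}$ given $N_1=k$, and set $\phi_k(a)=\int e^{-\lambda T(a,b)}R_k(\mathrm db)$. By Lemma A.1(ii), $\mathbb E[e^{-\lambda T}\mid N_1,a]=\phi_{N_1}(a)$. The Cauchy–Schwarz inequality now yields
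$$\Big(\mathbb Ee^{(X-\lambda T)/2}\Big)^2\le\mathbb E\big[e^X\phi_{N_1}(a)\big]\ \mathbb E\Big[\frac{e^{-\lambda T}}{\phi_{N_1}(a)}\Big]=\mathbb E\big[e^X\phi_{N_1}(a)\big]\le\sum_{k=0}^{|O|}\mathbb E\big[e^X\phi_k(a)\big].$$
Each summand is at most $1$, by (9) and Fubini's theorem. ∎

Markov's inequality applied to (8) gives (2). To obtain (3), take $\lambda=2/\kappa$. The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(2)>1/2$. Hence $\psi(2p/\kappa)\ge p/(2\kappa)$ for $p\in[0,\kappa]$. Since $\mathcal Y\setminus\tilde{\mathcal Y}\subseteq O$, the result follows. ∎

## B Proof of Theorem 3.3

Fix a candidate and omit its index. Let $U$ be the number of unseen classes that are predicted for at least one validation sample. Each of these classes has $p_y\ge1/n$, so Lemma A.2 with $\lambda=\tau n$ gives
$$\mathbb E\exp\Big(\frac{\psi(\tau)}2U-\frac{\tau n}2(\Delta+T)\Big)\le\sqrt{D+1}.\tag{10}$$

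We next bound $U$ from below. Condition on the classes and on $w$, and let $\epsilon_y=Q(w(X)=y,\,Y\ne y)$, so that $\sum_y\epsilon_y=L_Q(w)$. Suppose for the moment that the sample size is Poisson with mean $n$. The numbers of samples with true label $y$ and predicted label $y'$ then form an array of independent Poisson variables. We have $U=\sum_yI_y$, where $I_y$ indicates that row $y$ is zero and that column $y$ has a nonzero off-diagonal entry. Since $1-e^{-u}\ge ue^{-u}$,
$$\bar U:=\sum_y\mathbb EI_y=\sum_ye^{-n\pi_y}(1-e^{-n\epsilon_y})\ge ne^{-2n\kappa}L_Q(w).\tag{11}$$

The inequality of Finner (1992) states that $\mathbb E\prod_yg_y\le\prod_y(\mathbb Eg_y^2)^{1/2}$ for nonnegative functions $g_y$ of independent variables, provided that each variable enters at most two of the functions. Each entry of our array enters at most two of the $I_y$. Using $1-e^{-\psi(\tau)}=(1-e^{-\tau})/2$, we obtain
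$$\mathbb Ee^{-\psi(\tau)U/2}\le\prod_y\big(\mathbb Ee^{-\psi(\tau)I_y}\big)^{1/2}\le\exp\Big(-\frac{1-e^{-\tau}}4\bar U\Big).$$

A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. For the fixed sample size $n$, we therefore have
$$\mathbb E\exp\Big(\frac{1-e^{-\tau}}4\bar U-\frac{\psi(\tau)}2U\Big)\le e\sqrt n,\tag{12}$$
and this bound also holds unconditionally.

Combining (10) and (12) by the Cauchy–Schwarz inequality, and using (11) and $n\le D$, gives $\mathbb Ee^{\Phi_h}\le\sqrt{e(D+1)}$, where
$$\Phi_h=\frac n4\Big(\frac{1-e^{-\tau}}2e^{-2n\kappa_h}L_Q(w_h)-\tau(\Delta_h+T_h)\Big).$$
By Fubini's theorem and Markov's inequality, $\mathbb E_{Q_H}e^{\Phi_H}\le\sqrt{e(D+1)}/\delta$ with probability at least $1-\delta$. On this event, (4) follows from the Donsker–Varadhan inequality
$$\mathbb E_{P_H}\Phi_H\le D_{\rm KL}(P_H\|Q_H)+\log\mathbb E_{Q_H}e^{\Phi_H},$$
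which holds for all $P_H$ (see Alquier, 2024). ∎

## C Proofs of Theorem 4.1 and Corollary 4.2

Let $\ell=\lceil2/\eta^2\rceil$, so that $\ell\le\eta F$. The constant $e/(e-1)$ comes from the following estimate.

**Lemma C.1.** *Suppose that the folds claim a sample independently, with probabilities $b_1,\dots,b_F$. Let $\Lambda$ be a list of $\ell$ folds with the largest probabilities. Define*
$$W=\mathbb 1\{\text{exactly one fold claims, and it is not in }\Lambda\}-\frac{\mathbb 1\{\text{the number of claims is not one}\}}{e-1}.$$
*Then $\mathbb EW\le\eta$.*

*Proof.* Consider independent events whose probabilities are at most $b$ and sum to $m$. Since $1-u\le e^{-u}$, exactly one of them occurs with probability at most $me^{b-m}$.

If some fold outside $\Lambda$ has $b_f>\eta$, then $m=\sum_fb_f\ge\ell\eta\ge2/\eta$. In this case, $\mathbb EW\le me^{1-m}\le4/(em)\le\eta$.

Otherwise, the probability $u$ that exactly one fold outside $\Lambda$ claims is at most $e^{\eta-1}$. Let $q$ be the probability that no fold in $\Lambda$ claims. Since $W\le0$ whenever a fold in $\Lambda$ claims,
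$$\mathbb EW\le q\Big(u-\frac{1-u}{e-1}\Big)=q\,\frac{eu-1}{e-1}\le\frac{e^\eta-1}{e-1}\le\eta.\qquad∎$$

The claims of one fold on different samples may be arbitrarily dependent, so Lemma C.1 alone gives no concentration. We handle this by revealing the claims on a few random samples, in the spirit of the pinning argument of Montanari (2008).

**Lemma C.2.** *Fix a candidate, and let $U^\star$ be the number of unseen classes predicted for at least one confirmed sample. Let $k=\lfloor\eta^2n/F\rfloor\ge1$. Except with probability at most $2e^{-\eta^2k/2}+(D+1)^Fe^{-\eta^2n}$,*
$$\frac{U^\star}n\le\frac{\mathrm{CV}}{e-1}+5\eta.$$

*Proof.* Draw indices $j_1,\dots,j_k$ uniformly from $\{1,\dots,n\}$, independently of each other and of everything else. The *history* at step $i$ consists of $\mathcal F$, $\boldsymbol N$, the indices $j_1,\dots,j_{i-1}$, and the claims of all folds at these indices. Fixing these claims imposes a separate condition on each fold. By Lemma A.1(ii), the claim vectors therefore remain independent given the history.

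For every $j$, let $\Lambda_i(j)$ be the list of the $\ell$ folds most likely to claim sample $j$ given this history, with ties broken in a fixed order. Let $W_i$ be the variable of Lemma C.1 for sample $j_i$ and list $\Lambda_i(j_i)$. It takes values in an interval of length less than $2$. We bound $\sum_iW_i$ in two ways.

*Upper bound.* The conditional mean of $W_i$ given the history is at most $\eta$. By the Azuma–Hoeffding inequality, except with probability $e^{-\eta^2k/2}$,
$$\frac1k\sum_iW_i\le2\eta.\tag{13}$$

*Lower bound.* Let $J_i$ be the number of classes $y\in O$ such that $\sigma_y\in\Lambda_i(j)$ for some $j$ with $w(\tilde x_j)=y$. Every class counted by $U^\star$ but not by $J_i$ provides a different sample $j$ that is claimed by exactly one fold, with this fold outside $\Lambda_i(j)$. Moreover, at most $n\,\mathrm{CV}$ samples are unconfirmed, so at most $n\,\mathrm{CV}$ samples have a number of claims other than one.

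Now condition on everything except the indices. The conditional mean of $W_i$ given $j_1,\dots,j_{i-1}$ is then at least $(U^\star-J_i)/n-\mathrm{CV}/(e-1)$. By the Azuma–Hoeffding inequality again, except with probability $e^{-\eta^2k/2}$,
$$\frac1k\sum_iW_i\ge\frac{U^\star-\max_iJ_i}{n}-\frac{\mathrm{CV}}{e-1}-\eta.\tag{14}$$

*Control of $J_i$.* Condition on $\mathcal F$, on $w$, and on the indices. Over all steps and all possible values of $\boldsymbol N$ and of the revealed claims, there are at most $(D+1)^F2^{Fk}$ systems of lists $(\Lambda_i(j))_{j\le n}$. Fix one system. By Lemma A.1(i), the corresponding count is a sum of at most $n$ independent indicators, one for each predicted class in $O$. Its mean is at most $n\ell/F\le\eta n$. By Hoeffding's inequality, it exceeds $2\eta n$ with probability at most $e^{-2\eta^2n}$.

Since $Fk\le\eta^2n$, a union bound shows that $\max_iJ_i\le2\eta n$ except with probability $(D+1)^Fe^{-\eta^2n}$. Together with (13) and (14), this proves the lemma. ∎

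**Proof of Theorem 4.1.** Fix a candidate. Let $V$ be the number of classes that occur both as a true label and as a predicted label in the validation sample. Every class counted in the definition of $\mathrm{CV}$ is counted by $U^\star$ or by $V$, so
$$n(1-\mathrm{CV})\le U^\star+V.\tag{15}$$
Given the classes and $w$,
$$\mathbb EV\le\sum_{j,j'}\mathbb P\big(w(\tilde x_j)=\tilde y_{j'}\big)\le n(1-L_Q(w))+n^2\pi_{\max}.$$
Replacing one sample changes $V$ by at most $2$. By McDiarmid's inequality, $V\le\mathbb EV+\eta n$ except with probability $e^{-\eta^2n/2}$. Inserting this bound and Lemma C.2 into (15) gives (6).

Next, let $R=n-|\{\tilde y_1,\dots,\tilde y_n\}|$. Given the classes, $\mathbb ER\le n^2\pi_{\max}/2$, and replacing one sample changes $R$ by at most $1$. Hence $R\le n^2\pi_{\max}/2+\eta n$ except with probability $e^{-2\eta^2n}$.

For each $h$, exactly $n(1-L^+(h))$ samples are correctly classified and confirmed. They represent at least $n(1-L^+(h))-R$ distinct classes. Therefore, simultaneously for all $h$,
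$$\mathrm{CV}(h)\le L^+(h)+n\pi_{\max}/2+\eta.$$
Together with (6), the minimality of $\mathrm{CV}(\hat h)$, and $e/(e-1)<2$, this gives (7).

It remains to add the failure probabilities. Let $\beta=\log(4M(D+1)/\delta)$. By (5), $k\ge\eta^2n/(2F)\ge2\beta/\eta^2$ and $\eta^2n\ge4F\beta$. Each of
$$e^{-\eta^2k/2},\qquad(D+1)^Fe^{-\eta^2n},\qquad e^{-\eta^2n/2},\qquad e^{-2\eta^2n}$$
is thus at most $e^{-\beta}$. The total over all candidates is at most $(4M+1)e^{-\beta}\le\delta$. ∎

**Proof of Corollary 4.2.** Draw the $r$ additional target inputs. For each $(y_1,\dots,y_r)\in\mathcal Y^r$, run $h^\star$ with these inputs paired with $S_{y_1},\dots,S_{y_r}$, using the same seeds for every guess. Apply class-wise cross-validation to these $D^r$ runs, one of which uses the true labels.

Fix a guess, and apply the proof of Lemma A.1 to all $n+r$ samples. Add the pairs $(C_{y_i},\sigma_{y_i})$ to $\mathcal F$, and remove the guessed classes from $O$. Because the guessed indices are fixed, the remaining classes are still conditionally independent and identically distributed. The extra information given to the folds is now $\mathcal F$-measurable, so Lemmas A.1 and C.2 apply with this smaller set $O$.

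At most $2r$ classes have been removed from $O$, so the right-hand side of (15) gains a term $2r$. By (5) with $M=D^r$, we have $2r\le\eta n$. The rest of the proof of Theorem 4.1 is unchanged and gives (7) with one additional $\eta$. ∎

## D Proof of Theorem 5.1

We construct a random $\mu$ under which chance matches and true matches produce the same observations.

**Construction.** Fix $\theta\in(0,1]$, $\lambda>0$, and an integer $M\ge2/\eta$. Let $s\to\infty$, with $D=s^5$. A source record is a single sample $(t,z)$, consisting of a *tag* and a *mark*. A target input is a vector of $M$ tags. We embed both in a common Euclidean space. We specify $\mu$ through the measure $D\mu$, which we call the intensity.

Draw $i^\star$ uniformly from $\{1,\dots,M\}$, and create $s^3$ independent *groups*. Each group has an input $x$ and an *owner*, which is a class type with $\nu=\delta_x$ and intensity $s^{-2}$. A group may also have *decoys*, which are class types with $\nu=0$. A group is hard with probability $\theta$, and easy otherwise. All tags drawn below are independent and uniform on $(0,1)$.

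- An easy group has $x=(t,\dots,t)$, owner record $(t,0)$, and no decoys.
- A hard group has $x=(t_1,\dots,t_M)$. For each $i\neq i^\star$, it has decoys $(t_i,z)$ with Lebesgue intensity on $z\in[0,\lambda]$. For coordinate $i^\star$, draw a standard exponential variable $\zeta$. If $\zeta\le\lambda$, the owner has record $(t_{i^\star},\zeta)$, and there are decoys $(t_{i^\star},z)$ with Lebesgue intensity on $(\zeta,\lambda]$. If $\zeta>\lambda$, the owner has record $(0,0)$, and no class has tag $t_{i^\star}$.

The total intensity so far is at most $s+s^3M\lambda=o(D)$. We assign the remainder to a filler type with record $(0,0)$ and $\nu=0$.

Candidate $i\in\{1,\dots,M\}$ classifies $x$ as the class with the smallest mark among those with tag $x_i$, and arbitrarily if there is none. Under this candidate, a fold claims $x$ if it contains a class with tag $x_i$.

**Poisson approximation.** The total variation distance between $\mathrm{Bin}(D,p)$ and $\mathrm{Poisson}(Dp)$ is at most $p$ (Barbour & Hall, 1984). Moreover, some owner is drawn twice with probability at most $s^3\cdot s^{-4}$. Up to an error $o(1)$ in total variation, we may therefore assume the following.

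- Each group is independently *active* with probability $s^{-2}$. It contributes one owner if it is active, and none otherwise.
- Given $\mu$, the decoys form independent Poisson processes.
- The remaining classes are fillers, and the indices $1,\dots,D$ are assigned uniformly at random.

The distribution $Q_X$ is uniform on the inputs of the active groups. With probability tending to one, there are $(1+o(1))s$ such groups, of which a fraction $\theta+o(1)$ are hard.

**The observations are independent of $i^\star$.** Consider an active hard group. For $i\ne i^\star$, the marks carrying tag $t_i$ form a unit-rate Poisson process on $[0,\lambda]$. For $i=i^\star$, the marks consist of an exponential first arrival followed by a unit-rate Poisson process, all restricted to $[0,\lambda]$. This is again a unit-rate Poisson process. Hence the $M$ tags carry independent and identically distributed sets of marks, whatever the value of $i^\star$.

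For an inactive group, the input $x$ is not observed. Since its tags are exchangeable, the law of its records does not depend on $i^\star$. Easy groups do not involve $i^\star$, and the number of records $(0,0)$ equals $D$ minus the number of other records. The source records and $Q_X$ are thus jointly independent of $i^\star$.

**Loss of the procedure.** The input of an active hard group can be classified correctly in only two ways. The predicted class may have tag $t_{i^\star}$, which has probability at most $1/M$ given the observations. Alternatively, the owner may have record $(0,0)$ and be guessed among the $D-o(D)$ indistinguishable classes with this record, which has probability $o(1)$. Averaging over $\mu$, we obtain, uniformly over procedures,
$$\mathbb EL_Q(\hat w)\ge\theta(1-1/M)-o(1).\tag{16}$$

**Loss of candidate $i^\star$.** This candidate misclassifies the input of an active group only if the group is hard and $\zeta>\lambda$. The fraction of active groups with this property converges in probability to $\theta e^{-\lambda}$.

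If exactly one class carries the tag $x_{i^\star}$, that class is the owner, and the input is correctly classified and confirmed under every split. The fraction of active groups for which this count differs from one converges in probability to $\theta(1-\lambda e^{-\lambda})$.

Both fractions are bounded, so their conditional expectations given $(\mu,i^\star)$ converge in probability to the same limits. Hence, for a set of pairs $(\mu,i^\star)$ of probability $1-o(1)$,
$$\mathbb EL_Q(w_{i^\star})\le\theta e^{-\lambda}+\frac\eta2,\qquad\mathbb EL^+(i^\star)\le\theta(1-\lambda e^{-\lambda})+\frac\eta2,\qquad\mathbb P\Big(\pi_{\max}\le\frac2s\Big)\ge1-\eta.$$
By (16) and $M\ge2/\eta$, for all sufficiently large $s$, at least one pair in this set also satisfies $\mathbb EL_Q(\hat w)\ge\theta-\eta$.

Part (a) follows by taking $\lambda=1$ and $\theta=e\varepsilon/(e-1)$. Part (b) follows by taking $\theta=1$ and $\lambda=\log(2/\eta)$. ∎
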